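# Momentum and Convergence to Stationarity in Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic momentum methods with constant parameters are tuned on the premise that their iterates settle into a stationary distribution, and that momentum gets them there sooner. This is true for quadratic objectives. We determine when it is true for smooth strongly convex ones. For every linear momentum method, the answer is given by one number $R_\circ$: the quadratic rate formula, maximized over the complex disc with diameter $[\mu,L]$ instead of the real interval. If $R_\circ<1$, it is the exact worst-case rate of convergence to stationarity, and it is never better than the rate of tuned SGD. If $R_\circ>1$, convergence can take time exponential in the dimension, even with nondegenerate Gaussian noise. For Nesterov's method the transition occurs at condition number $6+4\sqrt2$. We also show that, at large condition numbers, every accelerated tuning of quasi-hyperbolic momentum fails in this way under *isotropic* Gaussian noise. Two runs on the same strongly convex function then stay at very different loss levels for exponentially many steps.

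## 1 Introduction

We study stochastic gradient methods for the problem

$$\operatorname*{minimize}_{x\in\mathbb R^n}\ F(x),\qquad F\in\mathcal F_{\mu,L},$$

where $\mathcal F_{\mu,L}$ is the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, and $\kappa=L/\mu>1$. At step $k$ the method receives

$$g^k=\nabla F(x^k)+\xi^k,$$

where the $\xi^k$ are i.i.d. and centered, with finite variance. A *problem* consists of $F$ and the law of the noise.

Our main example is quasi-hyperbolic momentum (QHM) [1]:

$$d^k=(1-\beta)g^k+\beta d^{k-1},\qquad x^{k+1}=x^k-\alpha\big[(1-\nu)g^k+\nu d^k\big],$$

with $\alpha>0$, $0\le\beta<1$ and $0\le\nu\le1$. It contains SGD ($\nu=0$), the heavy ball method ($\nu=1$), Nesterov's accelerated gradient (NAG, $\nu=\beta$) and triple momentum.

With constant parameters the iterates keep fluctuating, and one expects their law to converge. Gitman, Lang, Zhang and Xiao [2] analyzed this convergence for quadratic $F$. They found the stability region, the rate and the stationary loss of QHM, and derived tuning rules from them. The same picture underlies learning rate schedules that wait for stationarity [3] and the use of SGD as an approximate sampler [4].

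For SGD the picture extends to smooth strongly convex functions [5]. For NAG, accelerated bounds on the expected loss extend as well. However, a bound on the loss does not show that the law of the iterates converges, or that the final loss is independent of the starting point. We show that both can fail on every subexponential time scale, and we locate the boundary of this failure.

### 1.1 Contributions and outline

- In Section 3, we find the exact worst-case rate $R_\circ$ of convergence to stationarity for linear momentum methods of any finite memory. No such method improves on tuned SGD.
- In Section 4, we show that when $R_\circ$ exceeds one, the worst-case mixing time jumps from logarithmic to exponential in the dimension. This includes methods that converge globally in the absence of noise.
- In Section 5, we prove exponentially slow mixing under isotropic Gaussian noise for every accelerated tuning of QHM. The two long-lived loss levels differ by an arbitrarily large factor.

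Section 6 discusses the consequences for tuning. All proofs are in the appendix.

## 2 Related work

**Stationary analysis.** Can, Gürbüzbalaban and Zhu [6] prove accelerated Wasserstein convergence on quadratics. For general strongly convex functions, their accelerated bound needs small noise and reaches a neighborhood of the stationary law. Wu [7] and Lee, Zummo and Wu [8] study nonlinear momentum recursions through contraction and forgetting estimates. Sharma [9] proves accelerated energy bounds for a noisy Nesterov scheme and accelerated mixing on quadratics, and notes that the energy bounds alone do not give accelerated mixing. We know of no earlier exponential mixing lower bound for a globally convergent method on a strongly convex function.

**Contraction.** The condition $R_\circ<1$ is the circle criterion [10], used for optimization algorithms in [11]. The upper bound in Theorem 1 is therefore classical in substance. So is Corollary 1, which corresponds to the optimality of gradient descent for sector-bounded gradients [12]. Our contribution is the converse for *distributions*. It does not follow from a failure of contraction: the kinetic Langevin diffusion with low friction need not contract [13], yet it mixes at an accelerated rate [14].

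**Instability and cycles.** Attia and Koren [15] show that changing curvature along a trajectory makes NAG amplify perturbations. Appendix B uses this effect, with a timer that the noise keeps restarting. The cycles in Appendix C.2 are the roots-of-unity cycles of Goujaud, Taylor and Dieuleveut [16]. The mechanism in Appendix C.3 is inspired by phase separation in driven granular gases [17].

## 3 Stability region and convergence rate

A *linear momentum method* keeps $q$ numbers per coordinate and applies to each coordinate the update

$$z^{k+1}=\mathsf Az^k+\mathsf Bg^k,\qquad x^k=\mathsf Cz^k .$$

We make three assumptions:

- The realization is minimal, that is, controllable and observable.
- $1$ is an eigenvalue of $\mathsf A$, so the method can rest at any minimizer.
- $\mathsf{CB}\ne0$, so the newest gradient is used.

QHM with $\nu\beta>0$ is such a method, with $z^k=(d^{k-1},x^k)$. SGD is the case $q=1$.

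Let $T(\lambda)=\mathsf A+\lambda\mathsf{BC}$, and let $\mathbb D\subset\mathbb C$ be the closed disc with diameter $[\mu,L]$. Writing $\rho(\cdot)$ for the spectral radius, define

$$R=\max_{\lambda\in[\mu,L]}\rho(T(\lambda)),\qquad R_\circ=\max_{\lambda\in\mathbb D}\rho(T(\lambda)).$$

The number $R$ is the rate on quadratics, computed for QHM in [2]. We write $\pi_k$ for the law of $z^k$ and $W_2$ for the Wasserstein distance.

**Theorem 1.** *Suppose $R_\circ<1$.*

*(a) Every problem has a unique stationary law $\pi$. For each $\rho>R_\circ$ there is a constant $C$, independent of the problem and its dimension, such that*

$$W_2(\pi_k,\pi)\le C\rho^k\,W_2(\pi_0,\pi).$$

*(b) This rate is exact:*

$$\lim_{k\to\infty}\left(\sup\frac{W_2(\pi_k,\pi)}{W_2(\pi_0,\pi)}\right)^{1/k}=R_\circ .$$

*The supremum is over problems and over initial laws $\pi_0\neq\pi$ with finite second moment. The limit is unchanged if we require $n=4$, $F\in C^\infty$ and Gaussian (possibly degenerate) noise.*

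**Corollary 1.** *Every linear momentum method has $R_\circ\ge(\kappa-1)/(\kappa+1)$. Equality holds only for SGD with $\alpha=2/(L+\mu)$.*

The rate is easy to compute. With $\chi_\lambda(s)=\det(sI-T(\lambda))$,

$$R_\circ=\max\big\{|s|:\ \operatorname{Re}\big(\chi_\mu(s)\overline{\chi_L(s)}\big)\le0\big\}.\tag{1}$$

For the standard tunings this gives:

| Method | $R$ | $R_\circ$ | $R_\circ<1$ exactly when |
|---|---|---|---|
| SGD, $\alpha=2/(L+\mu)$ | $\frac{\kappa-1}{\kappa+1}$ | $R$ | always |
| NAG, $\alpha(1-\beta)=\frac1L$, $\beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ | $1-\frac1{\sqrt\kappa}$ | $\sqrt2\,R$ | $\kappa<6+4\sqrt2$ |
| Heavy ball, Polyak's tuning | $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ | $(1+\sqrt2)R$ | $\kappa<3+2\sqrt2$ |

## 4 Stationary analysis beyond the threshold

With nondegenerate Gaussian noise, controllability gives the $q$-step transition a positive density. There is then at most one stationary law, and the question is how long it takes to reach it.

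**Definition 1.** A sequence of problems, one for each large $n$, is *metastable* for a method if there are constants $c,C>0$ and, for each $n$, two initial laws and two sets $S_1,S_2\subset\mathbb R^n$ such that:

1. The minimizer and both initial states have mean squared norm at most $Cn$.
2. The distance between $S_1$ and $S_2$ is at least $c\sqrt n$.
3. With probability at least $1-e^{-cn}$, run $i$ satisfies $x^k\in S_i$ for all $k\le e^{cn}$.

At each such time, any given law is therefore far from the law of at least one run. The distance is $\Omega(\sqrt n)$ in $W_2$ and at least $\frac12-e^{-cn}$ in total variation. When $R_\circ<1$, by contrast, two such initial laws merge in $O(\log n)$ steps.

If $R\ge1$, the method already has no stationary law on some quadratic with Gaussian noise. The next theorem treats the methods that are stable on quadratics.

**Theorem 2.** *Suppose $R<1<R_\circ$. Then the method has a metastable sequence of problems with $F\in\mathcal F_{\mu,L}\cap C^\infty$ and Gaussian noise. The noise covariance is diagonal and satisfies $\sigma^2I\preceq\Sigma_\xi\preceq I$, with $\sigma>0$ independent of $n$.*

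For the standard tuning of NAG, this applies whenever $\kappa>6+4\sqrt2\approx11.66$. Without noise, that method converges on every function in $\mathcal F_{\mu,L}$. The two phases are thus sustained by the noise itself.

## 5 Stationary analysis under isotropic noise

Theorem 2 uses noise that is stronger in some directions than in others. Under isotropic noise a momentum method resembles the kinetic Langevin diffusion, and [14] suggests that accelerated mixing might return. It does not, for any accelerated tuning of QHM.

**Theorem 3.** *For all $c_0>0$ and $\Lambda>1$ there is $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, and let $(\alpha,\beta,\nu)$ be any QHM parameters with*

$$R\le1-c_0/\sqrt\kappa .$$

*For every $\sigma>0$ there is a metastable sequence of problems with noise $\mathcal N(0,\sigma^2I)$ and $\min F=F(0)=0$. For some $f_0>0$ independent of $n$, its two sets are*

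$$S_1=\{x:F(x)\le f_0n\},\qquad S_2=\{x:F(x)\ge\Lambda f_0n\}.$$

For NAG the mechanism is as follows. Evaluating the gradient at a look-ahead point creates friction proportional to the curvature. In the low phase, each coordinate bounces on a stiff floor and loses energy at every fast collision. In the high phase, the coordinates oscillate in a shallow bowl, where friction is weak and the noise builds up a large amplitude. Both potentials can be embedded in one convex function. Changing phase then requires a large deviation of an average over $n$ coordinates.

## 6 Implications for parameter tuning

In practice $\mu$ is rarely known. The parameters that are safe for all $\mu$ have a closed form.

**Proposition 1.** *For QHM, let*

$$\alpha_\circ=\frac{2(1-\beta)}{L\,(1-\beta(1-2\nu))}.$$

*If $\alpha<\alpha_\circ$, then $R_\circ<1$ for every $\mu\in(0,L)$. If $\alpha>\alpha_\circ$, then $R_\circ>1$ for all sufficiently small $\mu$.*

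This is the quadratic stability bound of [2] with $\beta$ replaced by $-\beta$. For the heavy ball method with $\beta=0.9$, it is $361$ times smaller. In particular, $\alpha_\circ$ never exceeds the SGD limit $2/L$.

Our results also limit what a stationarity test can certify. In the NAG example of Theorem 3, each run coincides with a strictly stationary process for exponentially many steps, with high probability. Both runs therefore look stationary, although their losses differ by the factor $\Lambda$. NAG still descends quickly to a plateau, but the height of the plateau can depend on the history of the run.

## 7 Conclusion

On smooth strongly convex functions, convergence to stationarity is governed by the disc with diameter $[\mu,L]$. Below the threshold $R_\circ=1$, the rate is dimension free and no better than that of tuned SGD. Above it, mixing can be exponentially slow.

These are worst-case results. The constants are not optimized, and the initial laws may have a nonzero momentum buffer. We do not decide the boundary case $R_\circ=1$. For isotropic noise we rule out all accelerated QHM tunings, but the exact threshold remains open.

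# Appendix

Auxiliary symbols are local to each section. The positive constants $c,C$ may change from line to line.

## A Convergence Rate Proofs

Put $\bar\lambda=(L+\mu)/2$, $r=(L-\mu)/2$ and $G(s)=\mathsf C(sI-T(\bar\lambda))^{-1}\mathsf B$. The matrix determinant lemma gives

$$\chi_\lambda(s)=\chi_{\bar\lambda}(s)\big(1-(\lambda-\bar\lambda)G(s)\big).$$

For $|s|>R_\circ$, the function $G$ is analytic and $r|G(s)|<1$. Otherwise $\lambda=\bar\lambda+1/G(s)$ would be a point of $\mathbb D$ with $\chi_\lambda(s)=0$.

**Proof of Theorem 1(a).** We may assume $\rho<1$. Run two copies with the same noise, and let $\Delta$ denote their difference. Since $x\mapsto\nabla F(x)-\bar\lambda x$ is $r$-Lipschitz,

$$\Delta z^{k+1}=T(\bar\lambda)\Delta z^k+\mathsf Be^k,\qquad\|e^k\|\le r\|\Delta x^k\|.$$

Let $\theta=r\max_{|s|=\rho}|G(s)|<1$ and $X_K^2=\sum_{k\le K}\rho^{-2k}\|\Delta x^k\|^2$. Parseval's identity and causality give $X_K\le C\|\Delta z^0\|+\theta X_K$. Hence $\|e^k\|\le C\rho^k\|\Delta z^0\|$. The spectral radius of $T(\bar\lambda)$ is less than $\rho$, so

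$$\|\Delta z^k\|\le C\rho^k\|\Delta z^0\|.$$

A power of the transition map is thus a $W_2$-contraction, which gives $\pi$ and the stated bound. The pathwise estimate gives weak convergence to $\pi$ from every initial point, so $\pi$ is unique. ∎

**Proof of Corollary 1.** Assume $R_\circ<1$. From $\chi_0(1)=0$ we get $G(1)=-1/\bar\lambda$. For $\rho\in(R_\circ,1)$, the map $u\mapsto rG(\rho/u)$ sends the unit disc into itself and fixes $0$. The Schwarz lemma at $u=\rho$ gives $r/\bar\lambda\le\rho$.

If $R_\circ=r/\bar\lambda$, take $\rho=R_\circ$. The equality case of the lemma gives $G(s)=-1/(\bar\lambda s)$. By minimality, the method is SGD with step $1/\bar\lambda$. ∎

**Proof of (1) and the table.** The affine function $\lambda\mapsto\chi_\lambda(s)$ has a zero in $\mathbb D$ exactly when $|\chi_\mu(s)+\chi_L(s)|\le|\chi_\mu(s)-\chi_L(s)|$. This is (1).

For NAG, $\chi_\mu=(s-R)^2$ and $\chi_L=s^2$. For heavy ball, $\chi_\mu=(s-R)^2$ and $\chi_L=(s+R)^2$. The condition in (1) says that the segment $[0,R]$, respectively $[-R,R]$, subtends an angle in $[\pi/4,3\pi/4]$ at $s$. By the inscribed angle theorem, $|s|$ is largest at $(1+i)R$, respectively $i(1+\sqrt2)R$. ∎

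**Proof of Proposition 1.** For $\lambda\ne0$, the number $1$ is not an eigenvalue of $T(\lambda)$. Any other $s$ with $|s|\ge1$ is an eigenvalue exactly when

$$\frac1\lambda=\alpha\Big(\frac{\nu\beta}{s-\beta}-\frac1{s-1}\Big).$$

The real part of the right side is at most $\alpha\big(\frac{\nu\beta}{1-\beta}+\frac12\big)=\frac{\alpha}{\alpha_\circ L}$. This value is approached as $s\to1$ along the unit circle, and hence also by points with $|s|>1$. The union of the discs $\mathbb D$ over $\mu\in(0,L)$ is $\{\operatorname{Re}(1/\lambda)>1/L\}\cup\{L\}$. Both claims follow. ∎

## B Proofs of Theorems 1(b) and 2

We construct a function of four variables $(h,w,y)\in\mathbb R\times\mathbb R\times\mathbb C$. The noisy variable $h$ occasionally kicks $w$. The response of $w$ acts as a timer, which sets the curvature felt by $y$ for the next $J$ steps.

Assume $R<1$. We choose a large $M$, then a large $J$, then a small $\varepsilon$. The constants $c,C$ depend on none of these. Constants in $O_J(\cdot)$ may depend on $M$ and $J$.

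### B.1 Construction

**Curvatures.** Fix $\lambda$ in the interior of $\mathbb D$ and an eigenvalue $s\ne0$ of $T(\lambda)$. By observability, it has an eigenvector $Z$ with $\mathsf CZ=1$. On $\mathbb C=\mathbb R^2$ define

$$H_jy=\bar\lambda y+(\lambda-\bar\lambda)(s/|s|)^{2j}\,y^*,$$

where $y^*$ is the complex conjugate. This real-linear map is symmetric, with eigenvalues $\bar\lambda\pm|\lambda-\bar\lambda|\in(\mu,L)$. It satisfies $H_js^j=\lambda s^j$. Thus $s^jZ$ is a noiseless trajectory if the gradient at time $j$ is $H_jy$.

**Timer.** For $\lambda_0\in(\mu,L)$, put $t_j=\mathsf CT(\lambda_0)^{j-1}\mathsf B$ for $j\ge1$, and $t_j=0$ for $j\le0$. If $0\le i<j$, then $t_j-t_i$ is a polynomial in $\lambda_0$ of degree $j-1$, with leading coefficient $(\mathsf{CB})^j$.

For fixed $j$, the real points within $j^{-4}$ of a root of one of these polynomials have measure at most $2j^{-2}$. By the Borel–Cantelli lemma we can fix $\lambda_0$ such that, for all $J$,

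$$\Delta:=\min_{0\le i<j\le J}|t_j-t_i|\ge e^{-CJ^2}.$$

Fix also $\varrho<1$ with $\|T(\lambda_0)^j\|\le C\varrho^j$.

**Potentials.** Let $\delta=J^{-4}$. Choose smooth functions with values in $[0,1]$ as follows:

- $\tau=1$ on $[-2\delta,2\delta]$, and $\tau=0$ outside $[-3\delta,3\delta]$.
- $\psi_j=1$ within $\Delta/4$ of $t_j$, and $\psi_j=0$ beyond distance $\Delta/3$ from $t_j$.
- $\omega=1$ on $(-\infty,0]$, and $\omega=0$ on $[1,\infty)$. This function is fixed once and for all.

Define

$$\phi_0=\frac{\lambda_0}2\big(h^2+w^2+|y|^2\big)+\varepsilon\,\tau(h)\sin w,\qquad\phi_1=\phi_0+P,$$

$$P(w,y)=\frac12\,\omega\Big(\frac1M\log\frac{|y|}{\varepsilon^2}\Big)\sum_{j=1}^J\psi_j(w/\varepsilon)\,\langle y,(H_j-\lambda_0)y\rangle .$$

The function $P$ is supported on $|y|\le e^M\varepsilon^2$. For small $\varepsilon$, differentiation gives

$$|P|\le C|y|^2,\qquad|\nabla P|\le C|y|,\qquad\partial_wP=O_J(\varepsilon^3),\qquad\partial_w\nabla P=O_J(\varepsilon),\tag{2}$$

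and $\nabla^2_{yy}P=\omega\sum_j\psi_j(H_j-\lambda_0)+O(1/M)$. The $\psi_j$ have disjoint supports. Therefore, for all $t\in[0,1]$, the spectrum of $\nabla^2(\phi_0+tP)$ lies within $O(1/M)+O_J(\varepsilon)$ of a fixed compact subinterval of $(\mu,L)$. In particular, $\phi_0,\phi_1\in\mathcal F_{\mu,L}$.

**Noise.** The four noise coordinates are independent Gaussians. The standard deviation is $1$ for $h$, and $\sigma\in\{0,\varepsilon^3\}$ for the other three.

Both gradients have the form $\lambda_0x+e(x)$ with $e$ bounded. The Krylov–Bogoliubov argument therefore gives a stationary law for each potential. A two-sided stationary trajectory satisfies

$$z^k=\sum_{j\ge1}T(\lambda_0)^{j-1}\mathsf B\big(\xi^{k-j}+e(x^{k-j})\big).\tag{3}$$

We call the contribution of the $\xi$'s the *Gaussian part*. The remainder is bounded, so the stationary law has sub-Gaussian tails.

### B.2 One run of the timer

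Consider a stationary trajectory for $\phi_1$, and let $\hat h^k$ be the Gaussian part of $h^k$. Define the event

$$\mathcal E=\big\{|\hat h^0|\le\delta,\ \text{ and }|\hat h^k|>4\delta\text{ for }0<|k|\le2J^3\big\}.$$

Since $\mathsf{CB}\ne0$, the pairs $(\hat h^0,\hat h^k)$ with $k\ne0$ have uniformly bounded densities. Hence

$$\mathbf P(\mathcal E)\ge c\delta-CJ^3\delta^2\ge cJ^{-4}.\tag{4}$$

Let $\mathcal G$ be the event that, for $|k|\le2J^3$, the noises and the Gaussian parts of the states in the $w$ and $y$ coordinates have norm at most $\varepsilon^{5/2}$. Then $\mathbf P(\mathcal G)\to1$ as $\varepsilon\to0$.

**Lemma 1.** *On $\mathcal E\cap\mathcal G$, we have $|w^k/\varepsilon-t_k|<\Delta/4$ for $-J^3\le k\le J$. Moreover, $\nabla_y\phi_1(x^k)=H_ky^k$ for $1\le k\le J$.*

*Proof.* By (3), $h^k=\hat h^k+O_J(\varepsilon)$. So $\tau(h^0)=1$, and $\tau(h^k)=0$ for $0<|k|\le2J^3$. Also $w^0=O(\varepsilon)$. Now (2) and (3) give

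$$w^k/\varepsilon=t_k+O(\varrho^{J^3})+O_J(\varepsilon),\qquad-J^3\le k\le J.$$

This proves the first claim, since $\Delta\ge e^{-CJ^2}$.

It follows that $\nabla P=0$ at the times $-J^3,\dots,0$. By (3), the $y$-state at time $1$ has norm at most $Ce^M\varepsilon^2\varrho^{J^3}+\varepsilon^{5/2}$. Each further step multiplies this bound by at most $C$. Thus $|y^k|<\varepsilon^2$ for $1\le k\le J$, and the cutoff $\omega$ equals one at these times. ∎

**Proof of Theorem 1(b).** Take $F=\phi_1$ and $\sigma=0$. The subspace on which the $y$-state vanishes is invariant, so it carries the unique stationary law $\pi$.

At time $1$ of a stationary trajectory, replace the $y$-state by $tsZ$, with $0<t<\varepsilon^2$. Let $\pi_0$ be the law of the modified state. Then $W_2(\pi_0,\pi)=t|s|\,\|Z\|$.

The estimate for $w$ in Lemma 1 used only uniform bounds on the forces, so it holds for the modified trajectory. On $\mathcal E$, induction gives $y^k=ts^k$ for $1\le k\le J+1$. By (4),

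$$W_2(\pi_J,\pi)\ge cJ^{-2}|s|^J\,W_2(\pi_0,\pi)$$

for every large $J$. By continuity of eigenvalues, $|s|$ can be chosen arbitrarily close to $R_\circ$. Part (a) gives the matching upper bound. ∎

**Lemma 2.** *If $\sigma=\varepsilon^3$, a stationary law for $\phi_1$ satisfies $\mathbf E|y|^2\ge cJ^{-4}|s|^{2J}\sigma^2$.*

*Proof.* Let $\tilde y$ start from the actual $y$-state at time $1$ and use the gradients $H_k\tilde y^k$, with the same noise. By Lemma 1, $\tilde y^{J+1}=y^{J+1}$ on $\mathcal E\cap\mathcal G$.

Condition on the state at time $1$ and on the whole process $\hat h$. Then $\tilde y$ is Gaussian. Feedback does not change the reachable set, so by controllability the state of $\tilde y$ at time $q+1$ has covariance at least $c\sigma^2I$. The trajectory $s^kZ$ shows that the linear map from this state to $\tilde y^{J+1}$ has norm at least $c|s|^J$.

Hence $|\tilde y^{J+1}|\ge c\sigma|s|^J$ with conditional probability at least $1/2$. The same bound holds for $y^{J+1}$ with probability at least $\mathbf P(\mathcal E)/2-\mathbf P(\mathcal G^c)\ge cJ^{-4}$. ∎

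### B.3 Two phases

**Lemma 3.** *Suppose $\nabla F=\nabla\tilde F$ on a set $S$, and a run on $\tilde F$ has $\mathbf P(x^k\notin S)\le e^{-3cn}$ for each $k$. Then, for large $n$, the run on $F$ from the same initial law stays in $S$ up to time $e^{cn}$ with probability at least $1-e^{-cn}$.*

*Proof.* With the same start and noise, the runs agree up to and including the first exit from $S$. Apply a union bound. ∎

**Proof of Theorem 2.** Choose $\lambda$ and $s$ with $|s|>1$, and let $\sigma=\varepsilon^3$. For $\phi_0$, the variable $y$ is decoupled and Gaussian. Define $K$ by writing its stationary second moment as $K^2\sigma^2/2$. The number $K$ does not depend on $M$, $J$ or $\varepsilon$.

Take $N=\lfloor n/4\rfloor$ copies $x_i=(h_i,w_i,y_i)$ with independent noises, and write $\mathbf y=(y_1,\dots,y_N)$. Give any leftover coordinates the potential $\lambda_0x^2/2$ and unit noise. Set

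$$F=\sum_i\phi_0(x_i)+\Theta(\mathbf y)\sum_iP(w_i,y_i),\qquad\Theta(\mathbf y)=1-\omega\Big(\frac1M\log\frac{\|\mathbf y\|}{K\sigma\sqrt N}\Big).$$

We have $\|\nabla\Theta\|\le C/(M\|\mathbf y\|)$ and $\|\nabla^2\Theta\|\le C/(M\|\mathbf y\|^2)$. By (2), the terms of $\nabla^2F$ that contain derivatives of $\Theta$ have norm $O(1/M)$, uniformly in $N$. The remaining terms are block diagonal, with blocks $\nabla^2(\phi_0+tP)$ at $t=\Theta$. So $F\in\mathcal F_{\mu,L}$ for large $M$ and small $\varepsilon$.

Given $M$, use Lemma 2 to choose $J$ such that $\mathbf E|y|^2\ge2e^{2M}K^2\sigma^2$ under $\phi_1$. Let

$$S_1=\{\|\mathbf y\|<K\sigma\sqrt N\},\qquad S_2=\{\|\mathbf y\|>e^MK\sigma\sqrt N\}.$$

On $S_1$ we have $F=\sum_i\phi_0(x_i)$, and on $S_2$ we have $F=\sum_i\phi_1(x_i)$. Start each of these two separable problems from a product of stationary laws. At every time the $y_i$ are i.i.d. and sub-Gaussian. By Chernoff's bound, the probability of being outside the corresponding set is exponentially small in $N$. Lemma 3 completes the proof. ∎

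## C Proof of Theorem 3

### C.1 Reduction

Put $\gamma=\beta(1-\nu)/(1-\beta)$, $v^k=-\alpha d^{k-1}$ and $p^k=x^k-\gamma v^k$. Absorb the factor $\alpha(1-\beta)$ into $F$ and the noise, and then rescale space. QHM becomes

$$x=p+\gamma v,\qquad v^+=\beta v-\nabla F(x)-\xi,\qquad p^+=p+v^+,\tag{5}$$

with $\xi\sim\mathcal N(0,I)$. We keep the letters $\mu,L$ for the rescaled constants. The characteristic polynomial is

$$\chi_\lambda(s)=s^2-\big(1+\beta-(1+\gamma)\lambda\big)s+\beta-\gamma\lambda .$$

For large $\kappa$, the hypothesis on $R$ excludes SGD, so $\nu\beta>0$.

Let $s_1,s_2$ be the roots of $\chi_\mu$. They satisfy $\operatorname{Re}(1-s_i)\ge c_0/\sqrt\kappa$ and $(1-s_1)(1-s_2)=\mu$. Thus $L\ge c_0^2$. From $\chi_L(-1)>0$ we get $(1+2\gamma)L<4$. It follows that $|1-s_i|=O(\sqrt\mu)$. Since $(1-s_1)+(1-s_2)=1-\beta+(1+\gamma)\mu$, we obtain, for large $\kappa$,

$$c\sqrt\mu\le1-\beta\le C\sqrt\mu .\tag{6}$$

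If the theorem were false, there would be a sequence of counterexamples with $\kappa\to\infty$, $L\to\ell>0$ and $\gamma\to\gamma_0<\infty$. It suffices to prove the conclusion for all late terms of any such sequence.

For a convex function $\Phi$, let

$$\Phi^b(x)=\min_y\Big\{\Phi(y)+\frac b2\|x-y\|^2\Big\}$$

be its Moreau envelope. It is convex and $b$-smooth, with gradient $b(x-y)$, where $y=\operatorname{prox}_\Phi(x)$ is the minimizer. We use the following immediate consequence of the definition.

$(*)$ If $\Phi=\max_i\Phi_i$ and $\Phi_j$ attains the maximum at $\operatorname{prox}_{\Phi_j}(x)$, then $\Phi^b$ and $\Phi_j^b$ have the same value and gradient at $x$.

### C.2 The case $\gamma_0=0$

Fix an integer $K\ge3$ with $2-2\cos(2\pi/K)<\ell/4$. Let $s=e^{2\pi i/K}$ and

$$\lambda=\frac{1+\beta-s-\beta/s}{1+\gamma-\gamma/s}.$$

Then $\chi_\lambda(s)=0$, and $\lambda\to2-2\cos(2\pi/K)$ along the sequence. For $t>0$, the points $x_j=t\sqrt n\,s^j\in\mathbb C$ form a noiseless cycle of (5) with gradients $\lambda x_j$.

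Let $b=\ell/2$, and let $\Phi(y)=\max_j\langle(\lambda-\mu)x_j,y\rangle$ act on the first two coordinates. Put $F=\frac\mu2\|x\|^2+\Phi^b$. The angle between $(\lambda-\mu)x_j$ and $x_j-(\lambda-\mu)x_j/b$ tends to zero. So, for late terms, the $j$-th piece is the strict maximum at the latter point.

By $(*)$, $\nabla F(x)=\mu x+(\lambda-\mu)x_j$ whenever the first two coordinates are within $ct\sqrt n$ of $x_j$, where we may take $c\le1/2$. When they are within $ct\sqrt n$ of $0$, their proximal point is $0$ and $F$ is quadratic.

Start one run at $0$ and one on the cycle, each with the stationary Gaussian fluctuation of its local linear dynamics. These dynamics are stable because $R<1$. As in Lemma 3, both runs stay in their regions for $e^{cn}$ steps with probability at least $1-e^{-cn}$. With such probability, the first has $F\le f_0n$ throughout, with $f_0$ independent of $t$. The second has $F\ge\mu t^2n/8$. Choose $t$ large. ∎

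### C.3 The case $\gamma_0>0$

We first analyze one coordinate that falls under a weak force $a$ onto a floor of stiffness $w$.

**Lemma 4.** *There are $0<w\le\min(\ell,1)/4$ and $C$ such that the following holds for all late terms and all $a\in(0,1]$. Let*

$$\phi(0)=0,\qquad\phi'(x)=\mu x+\min(wx,a).$$

*Then the one-dimensional chain (5) for $\phi$ has a stationary law with sub-Gaussian tails, under which $\mathbf E\,\phi(x)^2\le Ca^{-4}$.*

The point is that $C$ does not depend on $\kappa$, although the friction $1-\beta$ tends to zero.

*Proof.* Write $z=(p,v)$. Let $\mathcal T$ be the noiseless map (5), and let $\mathcal T_0$ be the same map with $\beta=1$, $\gamma=\gamma_0$ and $\mu=a=0$.

**Step 1: a bounce loses speed.** On $\{x\ge0\}$, we have $\mathcal T_0(p,v)=(p+v,v)$. On $\{x<0\}$, $\mathcal T_0$ is the linear map $v^+=v-wx$, $p^+=p+v^+$. Its determinant is $1-\gamma_0w$, so it multiplies the form

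$$Q(p,v)=p^+v-v^+p=(1-\gamma_0w)v^2+(\gamma_0-1)wpv+wp^2$$

by $1-\gamma_0w$. For small $w$, the form $Q$ is positive definite. The eigenvalues are then nonreal, and every orbit leaves $\{x<0\}$ in a bounded number of steps. On leaving,

$$v^+=x^++(1-\gamma_0w)|x|>x^+\ge0,$$

so the orbit never returns.

Suppose an orbit enters from $\{x\ge0\}$ with velocity $v_{\rm in}<0$ and leaves with velocity $v_{\rm out}$. At both moments $|p|\le(1+\gamma_0)|v|$, so $Q=(1+O(w))v^2$. In between, $|x|=O(w^{-1/2}|v_{\rm in}|)$, so each step changes $v$ by $O(w^{1/2}|v_{\rm in}|)$. Reversing the velocity thus takes at least $cw^{-1/2}$ steps. Hence

$$v_{\rm out}^2\le(1+Cw)(1-\gamma_0w)^{c/\sqrt w}\,v_{\rm in}^2,$$

with $c,C$ independent of $w$. Fix $w$ so small that this factor is less than one and $\gamma_0w\le1/4$. From now on, constants may depend on $w$, but not on $a$ or $\kappa$ unless indicated.

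**Step 2: states near the floor.** Let $M=2\gamma_0+2$, and define

$$\mathcal K=\{p+v<(M+\tfrac12)|v|\},\qquad N(z)=(M|v|-p)_+,$$

$$U_0=\sqrt{wp_-^2/2+v^2/2}+KN .$$

By Step 1, there is $j_0$ such that every $\mathcal T_0$-orbit from $\mathcal K$ has $p\ge Mv>0$ after $j_0$ steps. At that time $U_0=v/\sqrt2\le C|z|$, where $z$ is the initial state and $C$ is independent of $K$.

If initially $x\ge0>v$, Step 1 bounds this value by a fixed fraction of $U_0(z)$. Every other $z\in\mathcal K$ has $p<(M-\frac12)|v|$, and so $N(z)\ge c|z|$. Fix $K$ large. Then $\mathcal T_0^{j_0}$ contracts $U_0$ by a fixed factor on all of $\mathcal K$.

For the true dynamics, define

$$H=\phi(p)+v^2/2,\qquad u=\beta v+(1-\beta)p,\qquad U=\sqrt H+KN+\varepsilon u .$$

By (6), $|u|\le C\sqrt H$. So for small $\varepsilon$, the function $U$ is $C$-Lipschitz and $c\sqrt H\le U\le C\sqrt H$. Along the sequence we also have

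$$|U-U_0|\le(\sqrt\mu+2\varepsilon)|z|+\sqrt{|z|},\qquad|\mathcal Tz-\mathcal T_0z|\le C+o(1)|z|.$$

On $\mathcal K$, we have $U_0\ge c|z|$. Fix $\varepsilon\le1$ small enough. Then there is $\vartheta<1$ such that, for late terms,

$$U(\mathcal T^{j_0}z)\le\vartheta\,U(z)\quad\text{whenever }z\in\mathcal K\text{ and }H(z)\ge C.\tag{7}$$

We also need the bound

$$H(\mathcal Tz)\ge cH(z)\quad\text{for all }z.\tag{8}$$

To see it, invert the step using $p=p^+-v^+$ and $\beta v=v^++\phi'(p+\gamma v)$. Then use $|\phi'|\le\sqrt\phi$, the Lipschitz continuity of $\sqrt\phi$, and $\gamma(\mu+w)\le1/2$.

**Step 3: states in flight.** Let $z\notin\mathcal K$, with $H(z)$ larger than a suitable constant. Then $p\ge(M-\frac12)|v|$, which gives $p\ge\sqrt H$ and $x\ge p/2$. Thus $g:=\phi'(x)=\mu x+a$. The state $(p^+,v^+)=\mathcal Tz$ satisfies

$$p^+-M|v^+|\ge\frac{p+v}{2M+1}-(M+1)\big((1-\beta)|v|+g\big)\ge c\sqrt H.\tag{9}$$

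So $p$, $x$ and $p^+$ all lie where $\phi''=\mu$. A direct computation gives

$$H(\mathcal Tz)-H(z)=-\frac{1-\beta^2}2v^2-\frac{g^2}2+\frac\mu2\Big[\big((\beta-\gamma)v-g\big)^2-\gamma^2v^2\Big].$$

By (6), this is at most $-\frac14(1-\beta)v^2-\frac14g^2$. Moreover, $g\ge\mu p/2$, $u(\mathcal Tz)=u(z)-g$ and $N(\mathcal Tz)=0$. Therefore

$$U(\mathcal Tz)\le(1-\theta_\kappa)U(z)-\varepsilon a,\tag{10}$$

where $\theta_\kappa>0$ may depend on $\kappa$.

The noise shifts $\mathcal Tz$ by $-(\xi,\xi)$. We bound its mean effect on each term of $U$:

- The mean of $H$ increases by at most $1$. By Jensen's inequality and (8), the mean of $\sqrt H$ increases by at most $C/\sqrt{H(z)}$.
- The mean of $u$ does not change.
- By (9), the new value of $N$ is at most $((M+1)|\xi|-c\sqrt{H(z)})_+$, whose mean is at most $C/\sqrt{H(z)}$.

Thus

$$\mathbf E\,U\big(\mathcal Tz-(\xi,\xi)\big)-U(\mathcal Tz)\le C/\sqrt{H(z)}.\tag{11}$$

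**Step 4: moments.** Choose $\theta>0$ with $(1+\theta)^{j_0}\vartheta<1$, and set

$$V(z)=\min_{0\le j\le j_0}(1+\theta)^j\,U(\mathcal T^jz).$$

The function $V$ is $C$-Lipschitz. By (8), $c\sqrt H\le V\le U$.

Suppose $V(z)$ exceeds a large constant. If the minimum is attained at some $j\ge1$, then $V(\mathcal Tz)\le V(z)/(1+\theta)$. Otherwise $V(z)=U(z)$, and (7) forces $z\notin\mathcal K$, so Step 3 applies.

Let $V^+$ be the value after a noisy step. In both cases, and trivially when $V$ is bounded,

$$V^+\le(1-\theta'_\kappa)V+C(1+|\xi|)$$

for some $\theta'_\kappa>0$. The chain started at zero therefore has uniformly sub-Gaussian tails. The Krylov–Bogoliubov argument gives a stationary law with such tails.

For a bound independent of $\kappa$, we claim that $V^+\le V+Y$, where

$$|Y|\le C(1+|\xi|),\qquad\mathbf E[Y\mid z]\le-\varepsilon a+\frac C{1+V}.$$

In the first case take $Y=C|\xi|-C-1$. In the second take $Y=-\varepsilon a+U(\mathcal Tz-(\xi,\xi))-U(\mathcal Tz)$, and use (10) and (11). For bounded $V$ take $Y=C(1+|\xi|)$. Expanding $(V+Y)^5$ gives

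$$\mathbf E[(V^+)^5\mid z]\le V^5-5\varepsilon aV^4+C(1+V^3).$$

At stationarity, $a\,\mathbf EV^4\le C(1+\mathbf EV^3)$. Hölder's inequality gives $\mathbf EV^4\le Ca^{-4}$. Finally, $\phi(x)\le CH\le CV^2$. ∎

**The objective.** We choose $a$ small first, and then take a late term of the sequence. Put

$$b=2w,\qquad\lambda=a^4,\qquad m=a^{-9/2}.$$

Let $\psi(0)=0$ and $\psi'(t)=\min(2wt,a)$. For $y\in\mathbb R^n$ with coordinate mean $\bar y$, define

$$\Phi_1(y)=\sum_i\psi(y_i),\qquad\Phi_2(y)=\frac\lambda2\|y-\bar y\mathbf 1\|^2-\mu mn\bar y-\frac n{8\gamma_0\lambda}.$$

Our objective is

$$F=\frac\mu2\|x\|^2+\big(\max\{\Phi_1,\Phi_2\}\big)^b .$$

It belongs to $\mathcal F_{\mu,L}$, and $F\ge0=F(0)$. We compare it with $F_i=\frac\mu2\|x\|^2+\Phi_i^b$ for $i=1,2$. Below, "typically" means with probability at least $1-e^{-c'n}$ for large $n$, where $c'>0$ may depend on $a$ and $\kappa$.

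**The low phase.** Computing the envelope gives $F_1(x)=\sum_i\phi(x_i)$, with $\phi$ as in Lemma 4. Start from the product of the stationary laws in that lemma. Since $|x|\le C(1+\phi(x))/a$, Chernoff's bound shows that, at each time, typically

$$F_1(x)\le Ca^{-2}n,\qquad\|x\|^2\le Ca^{-6}n .$$

The point $y=\operatorname{prox}_{\Phi_1}(x)$ has $\|y\|\le\|x\|$. Hence

$$\frac{\Phi_2(y)}n\le Ca^{-2}+C\mu ma^{-3}-\frac{a^{-4}}{8\gamma_0}<0\le\frac{\Phi_1(y)}n .$$

By $(*)$, typically $\nabla F(x)=\nabla F_1(x)$ and $F(x)\le Ca^{-2}n$.

**The high phase.** The function $F_2$ is quadratic, with minimizer $m\mathbf 1$. Its curvature is $\mu$ along $\mathbf 1$ and $\lambda'=\mu+b\lambda/(b+\lambda)$ on $\mathbf 1^\perp$. Start from its stationary Gaussian law, which exists because $R<1$.

In each direction of $\mathbf 1^\perp$, the sequence $p^k$ is an AR(2) process. At $\beta=1$, the Yule–Walker equations give

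$$\operatorname{Var}p=\frac{2-\gamma\lambda'}{\gamma\lambda'^2\,(4-(1+2\gamma)\lambda')},\qquad\operatorname{Corr}(p^k,p^{k-1})=1-\frac{\lambda'}{2-\gamma\lambda'}.$$

For fixed $a$, the stationary covariance is continuous at $(\beta,\mu,\gamma)=(1,0,\gamma_0)$.

The point $y=\operatorname{prox}_{\Phi_2}(x)$ satisfies $y-\bar y\mathbf 1=\frac b{b+\lambda}(x-\bar x\mathbf 1)$ and $\bar y=\bar x+\mu m/b$. So, in law,

$$y_i=m+\varsigma\zeta_i+\zeta_0,\qquad\varsigma^2=\frac{1+o(1)}{2\gamma_0\lambda^2}.$$

Here $\zeta_1,\dots,\zeta_n$ are i.i.d. standard normal, and $\zeta_0$ is Gaussian with mean $\mu m/b$ and variance $O(1/n)$. The term $o(1)$ refers to $\kappa\to\infty$ followed by $a\to0$.

Typically $|\zeta_0|\le1$ and $|\bar y-m|\le1$. Chernoff's bound then gives, typically,

$$\frac{\Phi_2(y)}n\ge\frac{1-o(1)}{4\gamma_0\lambda}-\mu m(m+1)-\frac1{8\gamma_0\lambda}\ge\frac1{10\gamma_0\lambda}.$$

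Since $\psi(t)\le at_++wt_-^2$, we also have, typically,

$$\frac{\Phi_1(y)}n\le1+a(m+1+\varsigma)+\varsigma^2e^{-(m-1)^2/(2\varsigma^2)}=o(1/\lambda).$$

By $(*)$, typically $\nabla F(x)=\nabla F_2(x)$ and $F(x)\ge\Phi_2(y)\ge a^{-4}n/(10\gamma_0)$.

**Conclusion.** Choose $a$ so small that the ratio of the two loss levels exceeds $\Lambda$. By Lemma 3, each run on $F$ stays at its level for $e^{cn}$ steps with probability at least $1-e^{-cn}$. Both initial laws have second moment $O(n)$. Since $\sqrt F$ is $\sqrt{L/2}$-Lipschitz, the sets $S_1$ and $S_2$ are at distance $\Omega(\sqrt n)$. This proves Theorem 3. ∎
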